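# Rigidity of the fiducial orbit and calibration of the efficiency ceiling

Claude

*Autonomous unpublished manuscript*

**Abstract.** An exact, data-independent predictive contour produces confidence regions whose coverage and fiducial content both equal the nominal level. Raner (2026) calls the resulting family of inferential models (IMs) the orbit of the fiducial distribution. We ask whether anything else has these two properties, and in particular whether his efficiency ceiling can be exactly calibrated while its auxiliary ordering depends on the data.

For a scalar parameter and smoothly nested intervals, the ceiling cannot. Exact coverage on an arbitrarily short band of levels forces data independence on that band. Under monotone likelihood ratio the same holds for every contour saturated by the fiducial law. We also show that, under a unimodality condition, the ceiling equals the validified relative fiducial likelihood only in a transformed location model with log-affine volume density.

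For a Gaussian mean in any dimension, we classify the volumes that make the ceiling exact, assuming only a positive continuous density. Exactness implies a Monge–Ampère equation, and holds if and only if the density is log-affine. Validity at every noise level holds if and only if it is log-convex. Counterexamples show that the scalar theorem fails at a single level, for arbitrary contours in arbitrary models, and in dimension two.

**Keywords:** Inferential models, generalized fiducial inference, highest-density regions, exact coverage, Monge–Ampère equation.

## 1. Introduction

A region with fiducial probability $\beta$ need not have coverage $\beta$. The IM construction of Martin and Liu (2013) gives one way to make the two agree: choose a set of auxiliary values before seeing the data, and carry it to the parameter space through the association. Cui and Hannig (2022, Theorems 3.3 and 4.2) prove this agreement. Raner (2026) collects the contours so obtained into an *orbit* and finds its most efficient member for a design-averaged risk.

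Raner also solves the efficiency problem for fixed data. The solution, his *efficiency ceiling*, has the fiducial highest-density regions as its cuts. Its auxiliary ordering may depend on the data, so the usual proof of validity does not apply, and he proposes two repairs. When a volume Jacobian factorizes, the ordering is data-independent and no repair is needed.

These are sufficient conditions, and this paper concerns their converses. Does the orbit contain every IM whose coverage and fiducial content are both exact? Can the ceiling be calibrated for some reason other than data independence?

For a scalar parameter, each requirement alone leaves a free function at each level. Exact fiducial content allows the excluded probability to be split between the tails in a way that depends on the data. Exact coverage allows a split that depends on the parameter (Puza and O'Neill, 2006). Imposing both at one level makes the split periodic along chains of adjacent intervals, and nonconstant solutions exist. We show that such solutions generally cannot be nested. Chains at neighbouring levels drift apart, and nesting then forces the split to be constant (Theorem 3.5). A second use of this argument determines when the ceiling agrees with its localized repair (Theorem 4.2).

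In higher dimensions the general statement is false, but the Gaussian location model is rigid for another reason. Coverage of the smallest cuts measures a Hessian determinant, which brings in the theorem of Jörgens, Calabi and Pogorelov (Theorem 5.2). This analysis also gives a class of problems in which an explicit exact IM has smaller risk than the ceiling at every parameter value. Raner observed improvements on the ceiling numerically in a measurement model.

Section 2 fixes notation. Sections 3 and 4 treat scalar parameters, and Section 5 treats the Gaussian model. Section 6 gives the counterexamples and Section 7 relates the results to earlier work. One calculation is deferred to the appendix.

## 2. Background

We use the setting of Raner (2026). The association $X=a(\theta,U)$ is smooth and fully identified, with inverse maps $u_{x,\theta}$ and $\theta_x(u)$, and every auxiliary value is compatible with every observation. The fiducial distribution $\mathrm R_x$ is the law of $\theta_x(U)$. Write $f_x$ for its Lebesgue density and $p_\theta$ for the sampling density.

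### 2.1 The ceiling and its repairs

Let $\nu(d\theta)=v(\theta)\,d\theta$ be the parameter volume, with $v$ positive and continuous, and put $s_x=f_x/v$. The concentration risk of a contour $\pi$ at $\theta$ is $E_\theta\int\pi_X\,d\nu$. The ceiling is
$$
\pi^{\rm ceil}_x(\theta)=\mathrm R_x\{t:s_x(t)\le s_x(\theta)\}.
$$
It ranks auxiliary values by
$$
s_x(\theta_x(u))=\frac{f_U(u)}{K_x(u)},\qquad K_x(u)=v(\theta_x(u))\,|\det D_u\theta_x(u)|.
$$
This ranking is independent of $x$ when $K_x(u)=c(x)K_0(u)$, in which case we say that $K$ *factorizes*.

The validification of a score $S$ is $\mathcal V[S]_x(\theta)=P_\theta\{S_X(\theta)\le S_x(\theta)\}$. Put $M(x)=\sup_\theta s_x(\theta)$, and let $RF_x=s_x/M(x)$ be the relative fiducial likelihood. The direct and localized repairs are
$$
\pi^{\rm Vc}=\mathcal V[\pi^{\rm ceil}],\qquad \pi^{\rm loc}=\mathcal V[RF].
$$

### 2.2 Exactness, saturation, and the orbit

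We index cuts by confidence level, writing $C_\beta(x)=\{\theta:\pi_x(\theta)\ge1-\beta\}$.

**Definition 2.1.** A contour is *valid* at $\beta$ if $P_\theta\{\theta\in C_\beta(X)\}\ge\beta$ for every $\theta$, and *exact* at $\beta$ if equality always holds. It is *saturated* at $\beta$ if $\mathrm R_x\{C_\beta(x)\}=\beta$ for every $x$. When no level is named, the property is required for all $\beta\in(0,1)$.

The orbit consists of the contours $\pi_x(\theta)=\gamma(u_{x,\theta})$ with $\gamma(U)$ uniform on $(0,1)$. Its members are exact and saturated. The ceiling is saturated whenever the level sets of each $s_x$ are null.

## 3. Rigidity of the scalar orbit

In this section and the next, the sample space $\mathcal X$ and the parameter space $\Theta$ are open intervals. Reversing $x$ if necessary, the fiducial distribution function is
$$
H(x,\theta)=P_\theta(X\ge x).
$$
We assume that $H$ is $C^1$, that $f_x(\theta)=\partial_\theta H$ and $p_\theta(x)=-\partial_xH$ are positive, and that $H$ maps onto $(0,1)$ when either argument is fixed. We may take $u_{x,\theta}=H(x,\theta)$, with $U$ uniform.

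**Definition 3.1.** Let $B\subseteq(0,1)$ be an open interval. A contour is *regular* on $B$ if, for $\beta\in B$, its cuts are compact intervals $[l_\beta(x),r_\beta(x)]\subset\Theta$ whose endpoints are $C^1$ in $(x,\beta)$ and satisfy $\partial_\beta l<0<\partial_\beta r$.

For a regular saturated contour, define the *tail split* $\tau_\beta(x)$ by
$$
H(x,l_\beta(x))=\tau_\beta(x),\qquad H(x,r_\beta(x))=\tau_\beta(x)+\beta. \tag{1}
$$
Thus $0<\tau_\beta<1-\beta$, and $C_\beta(x)$ is the image of the auxiliary interval $[\tau_\beta(x),\tau_\beta(x)+\beta]$. The question is whether this interval can depend on $x$. We often suppress $\beta$, and use a prime for the derivative in $x$.

### 3.1 Chains of cuts

**Lemma 3.2.** *Suppose $\pi$ is regular, saturated and exact on $B$. For $\beta\in B$, the maps $l$ and $r$ are increasing $C^1$ diffeomorphisms from $\mathcal X$ onto $\Theta$. The map $T=l^{-1}\circ r$ satisfies $Tx>x$ and $\tau(Tx)=\tau(x)$.*

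*Proof.* Suppose $l_{\beta_0}'(x_0)=0$, and put $\theta_0=l_{\beta_0}(x_0)$. On a neighbourhood $N$ of $x_0$, the equation $l_{b(x)}(x)=\theta_0$ defines a $C^1$ function $b$ with $b(x_0)=\beta_0$ and $b'(x_0)=0$. For $x\in N$, we have $\theta_0\in C_\beta(x)$ if and only if $\beta\ge b(x)$. Exactness at $\beta_0\pm\varepsilon$ therefore gives
$$
P_{\theta_0}\{X\in N,\ |b(X)-\beta_0|<\varepsilon\}\le2\varepsilon .
$$
Since $b'(x_0)=0$ and $p_{\theta_0}(x_0)>0$, the left side divided by $\varepsilon$ tends to infinity. Hence $l'$ never vanishes. The same argument applies to $r'$, so both maps are strictly monotone.

For fixed $\theta$, $H(x,\theta)\to0$ as $x\uparrow\sup\mathcal X$, whereas $H(x,r(x))>\beta$. So $r$ is increasing, with supremum $\sup\Theta$. Similarly, $H(x,l(x))<1-\beta$ shows that $l$ is increasing, with infimum $\inf\Theta$.

If $\sup l<\sup\Theta$, choose $\theta=r(x)>\sup l$. This value is covered precisely when $X\ge x$, which has probability $\tau(x)+\beta>\beta$. If $\inf r>\inf\Theta$, choose $\theta=l(x)<\inf r$. Its coverage is $1-\tau(x)>\beta$. Both cases contradict exactness, so $l$ and $r$ are onto.

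Finally, $Tx>x$ because $l<r$. The value $\theta=r(x)=l(Tx)$ is covered precisely when $x\le X\le Tx$. By (1), its coverage is
$$
H(x,\theta)-H(Tx,\theta)=\beta+\tau(x)-\tau(Tx), \tag{2}
$$
and exactness gives $\tau(Tx)=\tau(x)$. ∎

Each starting point $x$ thus generates a chain of cuts placed end to end. For $k\ge0$, write
$$
x_k=T^kx,\qquad\theta_k=l(x_k),
$$
both regarded as increasing functions of $x$. For $k\ge1$, the point $\theta_k=r(x_{k-1})$ is the common endpoint of $C(x_{k-1})$ and $C(x_k)$. Measure its speed by the two corresponding fiducial densities:
$$
a_k(x)=f_{x_k}(\theta_k)\,\theta_k',\qquad b_k(x)=f_{x_{k-1}}(\theta_k)\,\theta_k'.
$$
Both are positive.

### 3.2 Varying the level

We retain the hypotheses of Lemma 3.2. Put $\lambda=-\partial_\beta\tau$. Differentiating (1) gives
$$
\lambda(x)=-f_x(l(x))\,\partial_\beta l(x),\qquad1-\lambda(x)=f_x(r(x))\,\partial_\beta r(x). \tag{3}
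$$
So $0<\lambda<1$. As the level rises, $\lambda$ is the share of the added fiducial probability that enters on the left.

**Lemma 3.3.** *Let $q(x,\beta)$ be $C^1$ and satisfy $q(T_\beta x,\beta)=q(x,\beta)$ on $\mathcal X\times B$. Then, for $k\ge1$,*
$$
(\partial_\beta q)(x_{k-1})-(\partial_\beta q)(x_k)
=q'(x)\left\{\frac{1-\lambda(x_{k-1})}{b_k(x)}+\frac{\lambda(x_k)}{a_k(x)}\right\}. \tag{4}
$$

*Proof.* By the implicit function theorem, $T$ is $C^1$ in $(x,\beta)$. Differentiating the invariance of $q$ in $\beta$ shows that the left side of (4) is $q'(x_k)\,(\partial_\beta T)(x_{k-1})$. Differentiating $l\circ T=r$ in $\beta$ gives
$$
l'(x_k)\,(\partial_\beta T)(x_{k-1})=(\partial_\beta r)(x_{k-1})-(\partial_\beta l)(x_k).
$$
Differentiating $q(x_k)=q(x)$ and $l(x_k)=\theta_k$ in $x$ gives $q'(x_k)/l'(x_k)=q'(x)/\theta_k'$. Combining these identities with (3) proves (4). ∎

If $\partial_\beta q$ is bounded along a chain and $q'(x)\ne0$, the terms in braces must be summable. The next lemma is the obstruction to this for highest-density regions.

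Call two nondegenerate compact intervals $(I,J)$ an *ordered pair* if $I=[y_0,y_1]$ and $J\subseteq[y_1,Ty_0]$. For such a pair, set
$$
\mathcal A_k=\int_Ia_k(x)\,dx,\qquad\mathcal B_k=\int_Jb_k(x)\,dx.
$$

**Lemma 3.4.** *If $\pi$ is the ceiling for $\nu$, then $\mathcal A_k\mathcal B_k\le\beta^2$ for every ordered pair and every $k\ge1$.*

*Proof.* A cut $C(z)$ is an upper level set of the continuous function $s_z$. Hence $s_z$ attains its minimum over $C(z)$ at both endpoints.

Put $I_k=\theta_k(I)$ and $J_k=\theta_k(J)$. For $x\in I$, the cut $C(x_k)=[\theta_k(x),\theta_k(Tx)]$ contains $J_k$ and has fiducial content $\beta$. Therefore $s_{x_k}(\theta_k)\le\beta/\nu(J_k)$, and
$$
\mathcal A_k=\int_Is_{x_k}(\theta_k)\,v(\theta_k)\,\theta_k'\,dx\le\beta\,\frac{\nu(I_k)}{\nu(J_k)}.
$$
For $x\in J$, the cut $C(x_{k-1})=[\theta_k(T^{-1}x),\theta_k(x)]$ contains $I_k$. The same reasoning gives $\mathcal B_k\le\beta\,\nu(J_k)/\nu(I_k)$. Multiply the two bounds. ∎

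### 3.3 The rigidity theorem

**Theorem 3.5 (Scalar rigidity).** *Let $\pi$ be regular and saturated on an open interval of levels $B$. Suppose that at least one of the following holds:*

1. *$\pi$ is the ceiling for some volume $\nu$;*
2. *the model has monotone likelihood ratio in $x$;*
3. *the model is a location model on $\mathbb R$.*

*Then $\pi$ is exact on $B$ if and only if $\tau_\beta(x)$ is independent of $x$ for every $\beta\in B$. In particular, when $B=(0,1)$, $\pi$ is exact if and only if it belongs to the orbit.*

*Proof.* If $\tau_\beta$ is constant, exactness follows from the uniformity of $H(X,\theta)$. If this holds at all levels, then $\pi_x(\theta)=\gamma(H(x,\theta))$, where
$$
\gamma(u)=\sup\{1-\beta:\tau_\beta\le u\le\tau_\beta+\beta\},\qquad\sup\varnothing=0.
$$

Conversely, suppose that $\pi$ is exact on $B$ and that $\tau=\tau_\beta$ is not constant for some $\beta\in B$. Since $\tau\circ T=\tau$, there is an interval $I=[y_0,y_1]$ on which $\tau'>0$. Necessarily $y_1<Ty_0$ and $\tau(y_1)>\tau(Ty_0)$. So there is an interval $J$ on which $\tau'<0$ and for which $(I,J)$ is an ordered pair.

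Taking $q=\tau$ in (4) gives
$$
\lambda(x_k)-\lambda(x_{k-1})=\tau'(x)\left\{\frac{1-\lambda(x_{k-1})}{b_k(x)}+\frac{\lambda(x_k)}{a_k(x)}\right\}.
$$
For $x\in I$, the sequence $\lambda(x_k)$ increases within $(0,1)$, so
$$
\tau'(x)\,\lambda(x)\sum_{k\ge1}\frac1{a_k(x)}\le1.
$$
For $x\in J$, it decreases within $(0,1)$, so
$$
|\tau'(x)|\,\{1-\lambda(x)\}\sum_{k\ge1}\frac1{b_k(x)}\le1.
$$
Thus $a_k\to\infty$ on $I$ and $b_k\to\infty$ on $J$. By Fatou's lemma,
$$
\mathcal A_k\to\infty\quad\text{and}\quad\mathcal B_k\to\infty. \tag{5}
$$

In case 1, this contradicts Lemma 3.4.

In case 2, differentiating $H(x_k,\theta_k)=\tau(x)$ gives $a_k=\tau'+p_{\theta_k}(x_k)\,x_k'$. Put $\theta^*=\theta_k(y_1)=r(T^{k-1}y_1)$. For $x\in I$ we have $\theta_k\le\theta^*$ and $x_k>T^{k-1}y_1$. Monotone likelihood ratio makes $p_\theta(z)/P_\theta(X\le z)$ nondecreasing in $\theta$. Hence
$$
p_{\theta_k}(x_k)\le\frac{p_{\theta^*}(x_k)}{P_{\theta^*}(X\le x_k)}
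\le\frac{p_{\theta^*}(x_k)}{1-H(T^{k-1}y_1,\theta^*)}
=\frac{p_{\theta^*}(x_k)}{1-\beta-\tau(y_1)}.
$$
Integrating over $I$ gives $\mathcal A_k\le1+\{1-\beta-\tau(y_1)\}^{-1}$, which contradicts (5).

In case 3, write $H(x,\theta)=F(\theta-x)$. Then $f_{x_k}(\theta_k)=F'(F^{-1}(\tau(x)))$ is bounded on $I$, uniformly in $k$. Also $\theta_k(I)\subseteq C(T^ky_0)$, and this cut has length $F^{-1}(\tau(y_0)+\beta)-F^{-1}(\tau(y_0))$ for every $k$. Again $\mathcal A_k$ is bounded. ∎

Case 1 needs no ordering or invariance of the model beyond the standing assumptions. Case 2 covers continuous one-parameter exponential families satisfying those assumptions, however the contour was constructed. In such a family, an exact regular likelihood-ratio IM has the fiducial law as a saturating inner probability only if its two tail error probabilities are constant in $\theta$. Moreover, Raner's design-averaged optimum over the orbit is at least as efficient, for the design criterion, as every exact, saturated, regular contour.

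## 4. The ceiling and its two repairs

We now determine when each repair leaves the ceiling unchanged. We use the following condition.

**(U)** The function $s_x(\theta)$ is jointly $C^1$. Each $s_x$ has exactly one critical point and tends to zero at both ends of $\Theta$. Under each $P_\theta$, the laws of $\pi^{\rm ceil}_X(\theta)$ and $RF_X(\theta)$ are continuous.

Under (U), the endpoints of the ceiling cuts solve $s_x(l)=s_x(r)$ and $H(x,r)-H(x,l)=\beta$. The Jacobian of this system in $(l,r)$ is
$$
\Delta=\partial_\theta s_x(l)\,f_x(r)-\partial_\theta s_x(r)\,f_x(l)>0.
$$
The endpoints are therefore $C^1$, with $\partial_\beta l=\partial_\theta s_x(r)/\Delta<0$ and $\partial_\beta r=\partial_\theta s_x(l)/\Delta>0$. So the ceiling is regular and saturated on $(0,1)$, and is jointly continuous. The mode is continuous in $x$, being squeezed between the endpoints as $\beta\downarrow0$. By the envelope theorem, $M$ is $C^1$.

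### 4.1 Direct validification

**Corollary 4.1.** *Under (U), $\pi^{\rm ceil}=\pi^{\rm Vc}$ if and only if the ceiling belongs to the orbit. Otherwise, either the ceiling is invalid, or $\pi^{\rm Vc}$ has strictly smaller concentration risk at every parameter value where the ceiling's risk is finite.*

*Proof.* The contour $\pi^{\rm Vc}$ is exact, and an exact contour is its own validification. The first assertion therefore follows from Theorem 3.5.

Suppose the ceiling is valid but not exact. Validity gives $\pi^{\rm Vc}\le\pi^{\rm ceil}$. For some $\theta$ we have $E_\theta\pi_X^{\rm ceil}(\theta)>1/2=E_\theta\pi_X^{\rm Vc}(\theta)$, and by continuity this holds on an open set. The two contours thus differ on a set of positive Lebesgue measure in $(x,\theta)$. Since $v$ and all sampling densities are positive, the risk inequality is strict. ∎

### 4.2 Localization

Agreement with the localized repair is more restrictive, and identifies both the model and the volume.

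**Theorem 4.2 (A Lindley-type characterization).** *Under (U), the following are equivalent:*

1. *$\pi^{\rm ceil}=\pi^{\rm loc}$;*
2. *$K$ factorizes;*
3. *there are increasing $C^1$ coordinates $y(x)$ and $\eta(\theta)$ in which the model is a location model and $\nu$ is proportional to $e^{\kappa\eta}d\eta$ for some $\kappa\in\mathbb R$.*

*Proof.* *From 1 to 2.* The localized contour is exact. By Theorem 3.5, $\tau_\beta$, and hence $\lambda$, does not depend on $x$. Let
$$
q(x,\beta)=RF_x(l_\beta(x))=RF_x(r_\beta(x)).
$$
This function is $C^1$, with $\partial_\beta q<0$.

Take $\theta=r(x)=l(Tx)$. Because the contour equals $\pi^{\rm loc}$, the acceptance region $[x,Tx]$ is an upper level set of the continuous function $z\mapsto RF_z(\theta)$. That function therefore takes the same value at $x$ and $Tx$, which says that $q(Tx)=q(x)$.

Suppose $q$ depends on $x$ at some level. Then $q'<0$ on some interval $[y_0,y_2]$, and necessarily $y_2<Ty_0$. For $x$ in this interval, (4) shows that the negative sequence $(\partial_\beta q)(x_k)$ increases, so its increments tend to zero. Since $\lambda\in(0,1)$ is constant, both $a_k(x)$ and $b_k(x)$ tend to infinity. The two halves of $[y_0,y_2]$ form an ordered pair, and Fatou's lemma now contradicts Lemma 3.4.

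Thus $q$ and $\tau$ depend only on $\beta$. Every point other than the mode is an endpoint of a cut, so $RF_x(\theta_x(u))=\rho(u)$ for a single function $\rho$. Hence $K_x(u)=1/\{M(x)\rho(u)\}$.

*From 2 to 1.* Factorization gives $RF_x(\theta)=\rho(u_{x,\theta})$ for a single $\rho$. Both contours then equal $P\{\rho(U)\le\rho(u_{x,\theta})\}$.

*From 2 to 3.* Let $\xi$ be a primitive of $v$, and $z$ a primitive of $K_0$. Integrating the factorization in $u$ gives
$$
\xi(\theta_x(u))=e(x)+c(x)z(u).
$$
The left side has positive derivative in $x$, and its range over $u$ is the fixed interval $\xi(\Theta)$. If the range of $z$ were bounded, $e$ and $c$ would be constant, which is impossible.

If the range is $\mathbb R$, then $e'+c'z>0$ for all real $z$, so $c$ is constant. Take $\eta=\xi$, $y=e$ and $\kappa=0$.

If the range is a half-line, subtract constants so that the ranges of $z$ and $\xi$ both end at zero. Then $e=0$. Take $\eta=\pm\log|\xi|$, $y=\pm\log c$ and $\kappa=\pm1$, with the sign of $\xi$. In both cases $\eta(\theta)-y(X)$ is a function of $U$ alone.

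*From 3 to 2.* In these coordinates $s_x$ is $e^{-\kappa y}$ times a function of $\eta-y$, and $\eta-y$ is a function of $u$. ∎

**Example.** In Raner's exponential scale model, $X=\theta U$ and $K_x(u)=v(x/u)\,x/u^2$. This factorizes precisely when $v$ is a power of $\theta$. The agreement he finds between the ceiling and the localized contour therefore fails for every volume satisfying (U) whose density is not a power.

## 5. The Gaussian location model

Let $X=\theta+U$ with $U\sim N_d(0,I)$, so that $\mathrm R_x=N_d(x,I)$. Write $\phi$ for the standard normal density, and put
$$
g=\log v,\qquad\psi(t)=\tfrac12|t|^2+g(t).
$$
We assume only that $g$ is continuous. In particular, the cuts are not assumed to be connected or bounded.

### 5.1 Coverage of small cuts

Call a convex function $\psi$ a *viscosity subsolution* of $\det D^2\psi=1$ if $\det A\ge1$ whenever a quadratic with positive definite Hessian $A$ touches $\psi$ locally from above. Call it a *viscosity solution* if, in addition, $\det A\le1$ whenever such a quadratic touches it locally from below. Perturbing Hessians by $\pm\varepsilon I$ shows that this agrees with the usual definition by convex $C^2$ test functions.

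**Proposition 5.1.** *If the ceiling is valid, then $\psi$ is convex and is a viscosity subsolution of $\det D^2\psi=1$. If the ceiling is exact, then $\psi$ is a viscosity solution.*

*Proof.* Translating the parameter and data translates $\psi$ and adds an affine function to it. Adding a constant to $g$ leaves the ceiling unchanged. We may therefore work at $\theta=0$, with $\psi(0)=0$.

Since $s_x(t)\propto\exp\{x\cdot t-\psi(t)\}$, we have
$$
Q(x):=1-\pi^{\rm ceil}_x(0)=\int_{S_x}\phi(t-x)\,dt,\qquad S_x=\{t:\psi(t)<x\cdot t\}.
$$
The coverage at level $\beta$ is $P_0\{Q(X)\le\beta\}$. By Fatou's lemma, $Q$ is lower semicontinuous. Since $S_x$ is open, $Q(x)=0$ if and only if $x$ is a subgradient of $\psi$ at zero.

*Step 1: only subgradients contribute.* We claim that, for every closed set $F$ on which $Q>0$,
$$
P_0\{X\in F,\ Q(X)\le\beta\}=o(\beta)\qquad(\beta\downarrow0). \tag{6}
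$$
Let $L=1+\max_{|t|\le3}|\psi(t)|$. On $F\cap\{|x|\le L\}$, the function $Q$ is bounded away from zero. For $|x|>L$, we have $x\cdot t>|x|$ on the open unit ball centred at $2x/|x|$, so this ball lies in $S_x$. Consequently $Q(x)\ge c\,\phi(x)e^{|x|}$ for a constant $c>0$, and
$$
P_0\{|X|>L,\ Q(X)\le\beta\}\le\frac\beta c\int_{\{|x|>L,\ Q(x)\le\beta\}}e^{-|x|}\,dx.
$$
The last integral tends to zero by dominated convergence, which proves (6).

If $\psi$ had no subgradient at zero, (6) with $F=\mathbb R^d$ would contradict validity. So $\psi$ has a subgradient at every point, and is convex.

*Step 2: quadratics.* Let $\chi(t)=p\cdot t+\frac12t^\top At$, with $A$ positive definite. Define $S_x^\chi$ and $Q^\chi$ with $\chi$ in place of $\psi$. Then $S^\chi_{p+y}$ is an ellipsoid that shrinks to the origin as $y\to0$. Its volume is
$$
V(y)=\frac{\omega_d\,(y^\top A^{-1}y)^{d/2}}{\sqrt{\det A}},
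$$
where $\omega_d$ is the volume of the unit ball. Hence $Q^\chi(p+y)\sim\phi(p)V(y)$ as $y\to0$. The set $\{y:V(y)\le b\}$ has volume $b\det A$. Since $Q^\chi$ vanishes only at $p$, every bounded open neighbourhood $N$ of $p$ satisfies
$$
P_0\{X\in N,\ Q^\chi(X)\le\beta\}=\beta\det A+o(\beta). \tag{7}
$$

*Step 3: comparison.* Suppose $\psi\le\chi$ near zero. Then $p$ is the only subgradient of $\psi$ at zero. For $x$ in a small neighbourhood $N$ of $p$, we have $S^\chi_x\subseteq S_x$, and so $Q\ge Q^\chi$. By (6) with $F=N^c$, and by (7), the coverage is at most $\beta\det A+o(\beta)$. Validity gives $\det A\ge1$.

Suppose instead that $\psi\ge\chi$ for $|t|\le\varepsilon$. Choose $N$ so that $S_x^\chi\subseteq\{|t|<\varepsilon/2\}$ for $x\in N$. Then $S_x\cap\{|t|\le\varepsilon\}\subseteq S_x^\chi$, so $S_x$ has no point of norm $\varepsilon$. By convexity, $t\in S_x$ implies $ct\in S_x$ for $0<c\le1$. It follows that $S_x\subseteq S_x^\chi$, and so $Q\le Q^\chi$ on $N$. By (7), the coverage is at least $\beta\det A+o(\beta)$. Exactness gives $\det A\le1$. ∎

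### 5.2 Classification of the volume

We use the Jörgens–Calabi–Pogorelov theorem, as extended to viscosity solutions by Caffarelli (see Caffarelli and Li, 2003). It states that *for $d\ge2$, every convex viscosity solution of $\det D^2\psi=1$ on $\mathbb R^d$ is a quadratic polynomial.*

We also need the mean of the ceiling at the true value. Let $Z_1$ and $Z_2$ be independent standard normal vectors. Write $X=\theta+Z_1$, and let $X+Z_2$ be a fiducial draw. The vectors $W=Z_1+Z_2$ and $\widetilde W=Z_2-Z_1$ are independent, each with law $N_d(0,2I)$. The event $s_X(X+Z_2)\le s_X(\theta)$ is
$$
\tfrac12W\cdot\widetilde W+g(\theta+W)-g(\theta)\ge0.
$$
Conditioning on $W$ gives
$$
E_\theta\,\pi_X^{\rm ceil}(\theta)=E\,\Phi\!\left(\sqrt2\,\frac{g(\theta+W)-g(\theta)}{|W|}\right). \tag{8}
$$

**Theorem 5.2 (Gaussian classification).** *Let $d\ge1$, and let $v$ be positive and continuous.*

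1. *If $\log v$ is convex, the ceiling is valid.*
2. *If the ceiling is valid, $\log v$ is subharmonic.*
3. *The ceiling is exact if and only if $\log v$ is affine.*
4. *The ceiling for $X=\theta+\sigma U$ is valid for every $\sigma>0$ if and only if $\log v$ is convex.*

*Proof.* For part 1, let $p$ be a subgradient of $g$ at $\theta$. If $s_x(t)>s_x(\theta)$, then
$$
\tfrac12|t-x|^2+p\cdot(t-\theta)<\tfrac12|\theta-x|^2,
$$
or equivalently $|t-x+p|<|\theta-x+p|$. Therefore
$$
\pi_x^{\rm ceil}(\theta)\ge\widetilde\pi_x(\theta):=P\{|U+p|\ge|\theta-x+p|\}. \tag{9}
$$
Under $P_\theta$, the vector $\theta-X$ has the law of $U$, so $\widetilde\pi_X(\theta)$ is uniform. This proves validity. If $g$ is affine, (9) is an equality and the ceiling is exact.

For part 2, suppose a $C^2$ function with Hessian $G$ touches $g$ from above at a point. By Proposition 5.1, $I+G$ is positive semidefinite with determinant at least one. The arithmetic–geometric mean inequality gives $\operatorname{tr}G\ge0$. This is the viscosity characterization of a continuous subharmonic function.

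For the rest of part 3, suppose the ceiling is exact. If $d=1$, Proposition 5.1 gives $g''=0$ in the viscosity sense, so $g$ is affine. If $d\ge2$, the same proposition and the Jörgens–Calabi–Pogorelov theorem show that $g$ is quadratic. Its Hessian $G$ has $I+G$ positive definite and $\det(I+G)=1$. Exactness also makes (8) equal to $1/2$ for every $\theta$. The appendix shows that these conditions force $G=0$.

For part 4, rescale by $\sigma$. Sufficiency follows from part 1. Conversely, Proposition 5.1 shows that $g(t)+|t|^2/(2\sigma^2)$ is convex for every $\sigma$. Let $\sigma\to\infty$. ∎

For $d=1$, parts 1 and 2 show that validity at a single noise level is already equivalent to log-convexity. In any dimension, a finite measure $\nu$ never gives a valid ceiling, since a positive subharmonic function on $\mathbb R^d$ is not integrable.

**Corollary 5.3.** *Suppose $g$ is convex, $C^1$ and not affine. Define $\widetilde\pi$ by (9) with $p=\nabla g(\theta)$. Then $\widetilde\pi$ is an exact, normalized contour. Its concentration risk is strictly below that of the ceiling at every parameter value where the latter is finite.*

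*Proof.* Exactness was shown above. The minimizer of $|\theta-x|^2/2+g(\theta)$ satisfies $\theta-x+\nabla g(\theta)=0$, so $\widetilde\pi_x$ equals one there.

For every $\theta$ we have $g(\theta+W)-g(\theta)\ge\nabla g(\theta)\cdot W$, with strict inequality on an event of positive probability. By (8) and the symmetry of $W$,
$$
E_\theta\pi_X^{\rm ceil}(\theta)>\tfrac12=E_\theta\widetilde\pi_X(\theta).
$$
So (9) is strict on a set of positive Lebesgue measure in $(x,\theta)$, and the risk comparison follows. ∎

## 6. Examples

### 6.1 One level is not enough

Take $H(x,\theta)=F(\theta-x)$, where $F'$ is a smooth, positive, log-concave density equal to a constant $h$ on $[-2,2]$. This location model has monotone likelihood ratio. Put $c(x)=\frac14\sin(\pi x)$ and
$$
C(x)=[x+c(x)-1,\ x+c(x)+1].
$$
The fiducial content is $2h$. Both endpoints increase, $Tx=x+2$, and $\tau(x)=F(c(x)-1)$ is nonconstant with period two. By (2), the coverage is $2h$ at every $\theta$. Theorem 3.5 shows that these intervals cannot be extended to a regular, exact, saturated family on any band around $2h$.

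### 6.2 Some hypothesis on the model or contour is needed

Let $k:(-1,1)\to\mathbb R$ be a smooth, odd, nondecreasing surjection with $k'(0)>0$ and $k=1$ on $[1/3,2/3]$. Put $G_\zeta(t)=t-\frac12\zeta^2\tanh t$, and consider
$$
G_\zeta(\theta)-G_\zeta(x)-k(\zeta)=0.
$$
At a solution, $\theta-x$ has the sign of $\zeta$. The derivative of the left side in $\zeta$ is therefore
$$
-\zeta(\tanh\theta-\tanh x)-k'(\zeta)<0.
$$
So the equation defines a smooth function $\zeta(x,\theta)$ with $\partial_\theta\zeta>0>\partial_x\zeta$. It maps onto $(-1,1)$ when either argument is fixed.

Let $\chi$ be smooth, even, nonzero, and supported in $\{1/3<|\zeta|<2/3\}$. Define
$$
H(x,\theta)=\frac{1+\zeta}2+\varepsilon\chi(\zeta)\sin\{2\pi G_\zeta(x)\},\qquad\zeta=\zeta(x,\theta).
$$
On the support of $\chi$, the values $G_\zeta(x)$ and $G_\zeta(\theta)$ differ by $\pm1$, so either may be used in the sine. With either $x$ or $\theta$ held fixed, the derivative of $H$ in $\zeta$ is thus $1/2+O(\varepsilon)$, uniformly. For small $\varepsilon>0$, $H$ satisfies the assumptions of Section 3.

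The contour $1-|\zeta|$ is regular. The perturbation is even in $\zeta$ with either $x$ or $\theta$ fixed, so the contour is saturated and exact at every level. Yet
$$
\tau_\beta(x)=\frac{1-\beta}2+\varepsilon\chi(\beta)\sin\{2\pi G_\beta(x)\}
$$
depends on $x$, and the contour is outside the orbit.

### 6.3 An exact ceiling need not factorize

Take $U\sim N(0,1)$, ordinary length, and $\theta_x(u)=x+u+\frac14\sin x\sin u$. Then $K_x(u)=1+\frac14\sin x\cos u$, which does not factorize. Since $|\partial_u\log K_x(u)|\le|u|/3$, the even function $\phi(u)/K_x(u)$ decreases strictly in $|u|$. The ceiling is therefore $2\Phi(-|u_{x,\theta}|)$, which is in the orbit. So the condition of Corollary 4.1 is strictly weaker than that of Theorem 4.2.

### 6.4 A data-dependent exact ceiling in dimension two

We use the transformation-of-scale construction of densities (Jones, 2014). For $|\kappa|\le1/2$, let $S_\kappa(y)=y+\kappa\cos y$. Let $Y$ have density $\phi(y)(1-\kappa\sin y)$. Then $Y^2\sim\chi_1^2$, and $S_\kappa(Y)$ has density $\phi\circ S_\kappa^{-1}$. Write $F_\kappa$ for its distribution function.

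With $U\sim N_2(0,I)$ and $\kappa(x_1)=\frac12\tanh x_1$, take
$$
X_1=\theta_1+U_1,\qquad X_2=\theta_2+F_{\kappa(X_1)}^{-1}\{\Phi(U_2)\}.
$$
The fiducial and sampling densities both equal $\phi(x_1-\theta_1)\phi(y)$, where $y=S^{-1}_{\kappa(x_1)}(x_2-\theta_2)$. Under either law, $D=(x_1-\theta_1)^2+y^2$ has a $\chi^2_2$ distribution. For Lebesgue volume, it follows that
$$
\pi^{\rm ceil}=\pi^{\rm loc}=e^{-D/2},
$$
and this contour is exact. Its peak is at the auxiliary point with $u_1=0$ and
$$
\Phi(u_2)=\frac12+\kappa(x_1)\int_0^\infty\phi(y)\sin y\,dy.
$$
The integral is positive, so the peak moves with $x_1$. The ceiling is outside the orbit of this association.

## 7. Further literature connections

The closest results are the sufficient conditions of Raner (2026) and Cui and Hannig (2022). Cui and Hannig also remark informally that, in practice, agreement of fiducial probability and coverage requires an auxiliary set chosen in advance. Theorem 3.5 proves a converse of this kind, and Section 6 shows that it is false without qualification. Their Theorem 4.1 represents any confidence curve as an IM by changing the association. Here the association, and with it the fiducial law, is fixed.

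Martin (2023; 2025) shows that in invariant models the fiducial distribution is a saturating inner probability of the likelihood-based IM. Theorem 4.2 runs in the opposite direction, deriving invariance from the agreement of two contours. Its conclusion resembles that of Lindley (1958), who characterized the scalar fiducial distributions that are Bayesian posteriors. Theorem 4.2 does not assume a posterior representation.

Coverage of highest posterior density regions has been studied through asymptotic expansions (Peers, 1968; Severini, 1991) and exactly under invariance (Severini, Mukerjee and Ghosh, 2002). There the prior is the object to be chosen. In Section 5 the distribution is fixed and only the volume varies. Highest-density regions of confidence distributions appear in Tian et al. (2011). Bar-Lev and Hoessly (2026) study when particular exact two-sided p-values coincide in natural exponential families.

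## 8. Concluding remarks

For a scalar parameter under (U), a ceiling with a data-dependent ordering should always be repaired. Either it undercovers somewhere, or direct validification improves it. In the Gaussian model, the curvature of $\log v$ governs which of these occurs.

Two limitations remain. The scalar results assume smoothly nested intervals and do not cover disconnected cuts. For the Gaussian model with $d\ge2$ and one fixed noise level, we have characterized exactness but only bracketed validity, between convexity of $g$ and the inequality $\det(I+D^2g)\ge1$. That necessary condition comes from low confidence levels, and it would be useful to know what validity at high levels alone requires.

## Appendix. Details for quadratic log-volumes

Let $d\ge2$ and $g(t)=g(0)+p_0\cdot t+\frac12t^\top Gt$, with $I+G$ positive definite and $\det(I+G)=1$. Suppose (8) equals $1/2$ for every $\theta$. We show that $G=0$.

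If $G\ne0$, the determinant condition gives a unit eigenvector $e$ of $G$ with negative eigenvalue. Also $\operatorname{tr}G\ge0$, by the arithmetic–geometric mean inequality. Hence
$$
t_\perp:=\operatorname{tr}G-e^\top Ge>0.
$$
As $\theta$ runs through the multiples of $e$, the gradient $\nabla g(\theta)$ takes every value $p_0+\rho e$ with $\rho\in\mathbb R$.

Write $W=|W|\,\omega$, where $\omega$ is uniform on the unit sphere and independent of $|W|$. Put $\Psi(z)=\Phi(\sqrt2z)$ and $h(\omega)=\frac12|W|\,\omega^\top G\omega$. By symmetry, $E\Psi(p\cdot\omega)=1/2$ for every $p$. So (8) gives, for all $\rho>0$,
$$
0=\rho\,E\big[\Psi\{\rho\,e\cdot\omega+p_0\cdot\omega+h(\omega)\}-\Psi\{\rho\,e\cdot\omega+p_0\cdot\omega\}\big]. \tag{10}
$$

Decompose $\omega=\omega_1e+\sqrt{1-\omega_1^2}\,\eta$. Here $\eta$ is uniform on the unit sphere of $e^\perp$ and independent of $\omega_1$. The density $k_d$ of $\omega_1$ is continuous and positive on $[-1/2,1/2]$. With $z=\rho\omega_1$, the mean value theorem bounds the absolute value of the bracket in (10) by
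$$
c\,|W|\exp\big[-\{|z|-c(1+|W|)\}_+^2\big],
$$
where $c$ does not depend on $\rho$.

This bound shows that the contribution of $\{|\omega_1|>1/2\}$ to (10) tends to zero as $\rho\to\infty$. The bound is also integrable over $z\in\mathbb R$ and the law of $|W|$. On $\{|\omega_1|\le1/2\}$ we may therefore change variables to $z$ and apply dominated convergence. The right side of (10) converges to
$$
k_d(0)\,E\int_{\mathbb R}\big[\Psi\{z+p_0\cdot\eta+h(\eta)\}-\Psi\{z+p_0\cdot\eta\}\big]\,dz
=k_d(0)\,E\,h(\eta)
=\frac{k_d(0)\,E|W|}{2(d-1)}\,t_\perp .
$$
This limit is positive, which contradicts (10). Hence $G=0$. ∎
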